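# SYMMETRIC AT EVERY STATE: RANK AND RIGIDITY OF LOCAL SYMMETRY PROJECTORS IN ELASTIC CONTACT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local symmetry projector retains the rigid motions that commute, to first order, with one simulator step at one state. We ask what a nonzero projector at every state implies about the contact geometry, and answer this for elastic billiards in $\mathbb R^n$. After one impact, every smooth boundary gives rank $\binom n2$, as a sphere does. After any larger number of impacts, every non-spherical convex table with analytic, positively curved boundary gives rank $\binom{n-1}2$ almost everywhere, as a body of revolution does. Among these tables, rank therefore says nothing about symmetry. In the plane we obtain a complete classification: the bounded piecewise smooth tables without cusps that have a nonzero projector at every regular state are the polygons, discs and concentric annuli. The key step is a local rigidity theorem for two arbitrary smooth mirrors. In three dimensions, flow residuals leave a generator at every horizon even when the table has no symmetry. For analytic, positively curved tables, adding event residuals from two impacts recovers the true symmetry algebra almost everywhere.

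## 1 INTRODUCTION

Contact breaks some symmetries of free motion and preserves others. Anonymous (2027) recovers the preserved directions by differentiating the commutator of a simulator step with a rigid motion. The kernel of this residual defines a projector. For a circular obstacle, its translation–rotation cross terms locate the centre, which then defines a quotient for reinforcement learning.

That work treats the kernel as a pointwise subspace and does not require it to come from a group action. The generator accepted at one state may differ from the one accepted at the next. This leaves a converse question: **if every state has a symmetry, must the environment have one?** The question matters whenever a projector is accepted by its rank and then reused at other states.

We study the question in billiards, one of the test systems of that work, with all rigid motions as candidates. There the kernel is the annihilator of the differential of the total contact impulse. Its rank counts the constraints on the momentum and angular momentum that a step can transfer.

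We make three contributions: (i) the exact generic rank for analytic, positively curved tables, in every dimension and for every number of impacts; (ii) a local rigidity theorem for two planar impacts, which classifies the tables that are symmetric at every state; and (iii) exact recovery in three dimensions from two impacts with event residuals, which flow residuals alone cannot provide at any horizon.

## 2 RELATED WORK

Symmetry discovery often recovers one fixed algebra by intersecting linear constraints over many samples (Cahill et al., 2020; Otto et al., 2023). Karjol et al. (2026) recover position-dependent distributions as Jacobian nullspaces of observables. The closest work is Anonymous (2027), which introduces the flow and event kernels used here and bounds their estimation error. We determine what the exact kernels reveal about the environment.

In contact geometry, the motions that slide a surface along itself are found from its normal lines (Pottmann & Randrup, 1998; Gelfand & Guibas, 2004). Curvature governs second-order mobility (Rimon & Burdick, 1998). Proposition 2 is an elementary adaptation of these ideas, and Proposition 1 is Noether's argument applied at a single state. Our theorems concern several impacts, whose defects can cancel.

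Known billiard rigidity results treat a fixed integral linear in velocity (Dragović & Mironov, 2022) or two commuting billiard maps (Glutsyuk, 2014). Rychlik (1989) proved that triangular orbits have measure zero, and a recent preprint treats all periods in the plane (arXiv:2612.30032). On an open family of triangular orbits, two impulses would balance the third, so the two-impact projector would be nonzero. Theorem 2 starts from this weaker condition and assumes neither periodicity nor a fixed generator. Its proof uses the strategy of differentiating an overdetermined system, as in Baryshnikov & Zharnitsky (2006). Theorem 1 combines near-grazing expansions (Lazutkin, 1973) with the classical link between secants and the projective second fundamental form (Griffiths & Harris, 1979).

## 3 METHOD

### 3.1 Flow and event kernels

A unit-mass particle moves freely in a domain $\Omega\subset\mathbb R^n$, $n\ge2$, and reflects elastically at the boundary. The unit normal $N$ points into $\Omega$, and smooth means $C^\infty$. An *ovaloid* is a bounded convex domain with real-analytic boundary and positive principal curvatures.

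Let $\Phi$ advance the state $z=(p,v)$ by a fixed time $\Delta t$. The open set $\mathcal Z_m$ consists of states whose step begins and ends in $\Omega$ and has exactly $m$ impacts $x_1,\dots,x_m$, all transversal and at smooth points. We call such states *regular*. Speed is unrestricted, so a step can contain any number of impacts.

A generator $u=(W,b)\in\mathfrak{se}(n)$, with $W$ skew, acts by $\xi_u(p,v)=(Wp+b,Wv)$. Following Anonymous (2027), define

$$
E(z)u=D\Phi(z)\,\xi_u(z)-\xi_u(\Phi(z)),\qquad \mathcal D(z)=\ker E(z). \tag{1}
$$

The exact flow projector has range $\mathcal D(z)$. The event-conditioned kernel $\mathcal D_{\rm evt}(z)\subseteq\mathcal D(z)$ also requires a zero typed-event residual at each impact. That is, the derivatives along $\xi_u(z)$ of the impact time, location $x_j$, normal $N_j$ and impulse $\lambda_jN_j$ must be $0$, $Wx_j+b$, $WN_j$ and $\lambda_jWN_j$.

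Both kernels contain $\mathfrak{sym}(\Omega)$, the algebra of rigid motions preserving $\Omega$.

### 3.2 Impulse identity and single impacts

Define the unit contact wrench $w(x)\in\mathfrak{se}(n)^*$ and the total impulse of a step by

$$
w(x)(u)=f_u(x):=\langle Wx+b,N(x)\rangle,\qquad I(z)=\sum_{j=1}^m\lambda_jw(x_j). \tag{2}
$$

**Proposition 1 (Impulse identity).** *At every regular state, $\mathcal D(z)$ is the annihilator of $\operatorname{im}dI(z)$. Moreover, $\operatorname{rank}dI\le2n-1$, and hence $\dim\mathcal D(z)\ge\binom{n-1}2$.*

For a smooth boundary point, let

$$
\mathcal K(x)=\{u:\ f_u(x)=0,\ df_u(x)=0\}.
$$

In the plane, write $c(x)=x+N(x)/\kappa(x)$ for the centre of curvature. When $\kappa(x)=0$, set $c(x)=\infty$, a single point at infinity.

**Proposition 2 (Contact kernels).** *The space $\mathcal K(x)$ has dimension $\binom n2$, and*

$$
\mathcal D(z)=\mathcal K(x_1)\ \text{ on }\mathcal Z_1,\qquad \mathcal D_{\rm evt}(z)=\bigcap_{j=1}^m\mathcal K(x_j)\ \text{ on }\mathcal Z_m. \tag{3}
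$$

*For $n=2$, $\mathcal K(x)$ is spanned by rotation about $c(x)$, or by tangential translation if $c(x)=\infty$.*

Thus every smooth planar obstacle gives an exact rank-one projector at every one-impact state. As the contact point moves, the recovered pivot traces the evolute.

### 3.3 Rank after several impacts

**Theorem 1 (Universal rank).** *Let $\Omega\subset\mathbb R^n$ be bounded with connected smooth boundary, and let $m\ge2$.*

1. *If $\Omega$ is not a ball, then $\dim\mathcal D(z)=\binom{n-1}2$ on a nonempty open subset of $\mathcal Z_m$.*
2. *If $\Omega$ is an ovaloid other than a ball, this equality holds almost everywhere on $\mathcal Z_m$.*
3. *If $\Omega$ is a ball, then $\mathcal D(z)=\mathfrak{sym}(\Omega)\cong\mathfrak{so}(n)$ almost everywhere on $\mathcal Z_m$.*

All non-spherical ovaloids therefore have the same generic ranks for $m=0,1,2,3,\dots$:

$$
\binom{n+1}2,\quad\binom n2,\quad\binom{n-1}2,\quad\binom{n-1}2,\ \dots
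$$

The final value is $\dim\mathfrak{so}(n-1)$. For $m\ge2$, the flow kernel of an ovaloid of revolution is thus correct almost everywhere. For a table with a smaller symmetry algebra, it is too large at every regular state.

### 3.4 Planar rigidity

The next result is local and needs neither convexity nor analyticity. It also covers impacts on two different obstacles.

**Theorem 2 (Two-impact rigidity).** *Let $n=2$. For almost every $z\in\mathcal Z_2$,*

$$
\mathcal D(z)\ne0\iff c(x_1)=c(x_2). \tag{4}
$$

**Corollary 1 (Tables symmetric at every state).** *Let $\Omega\subset\mathbb R^2$ be a bounded domain whose boundary consists of finitely many disjoint piecewise smooth Jordan curves, with interior angles in $(0,2\pi)$. The following are equivalent:*

- *(a) $\mathcal D(z)\neq0$ at every regular state.*
- *(b) $\mathcal D(z)\ne0$ at almost every state of $\mathcal Z_2$.*
- *(c) $\Omega$ is a polygon, possibly with polygonal holes, a disc, or a concentric annulus.*

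### 3.5 Recovery from event residuals

**Theorem 3 (Exact recovery).** *For every ovaloid $\Omega\subset\mathbb R^3$ and every $m\ge2$,*

$$
\mathcal D_{\rm evt}(z)=\mathfrak{sym}(\Omega)\quad\text{for almost every }z\in\mathcal Z_m.
$$

Three is the largest dimension in which two impacts always suffice, since Eq. (3) gives $\dim\mathcal D_{\rm evt}\ge n(n-3)/2$ on $\mathcal Z_2$. Appendix A proves the propositions and two lemmas. Appendix B proves the theorems and the corollary.

## 4 EXAMPLES

**Ellipses and ellipsoids.** Table 1 applies Proposition 2 and Theorems 1 and 3. Flow rank cannot separate a spheroid from a triaxial ellipsoid, whereas event-conditioned rank can.

Table 1: **Kernel dimensions at almost every state.**

| Table | True symmetry | One impact | Flow, $m\ge2$ | Flow and events, $m\ge2$ |
|---|---|---|---|---|
| Disc | 1 | 1 | 1 | 1 |
| Noncircular ellipse | 0 | 1 | 0 | 0 |
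| Ball in $\mathbb R^3$ | 3 | 3 | 3 | 3 |
| Non-spherical spheroid | 1 | 3 | 1 | 1 |
| Triaxial ellipsoid | 0 | 3 | 1 | 0 |

**A nearly circular obstacle.** Take the support function $R+\eta\cos k\psi$. At $\psi=0$, the centre of curvature lies at distance $k^2\eta$ from the origin. For $R=180$ mm, $\eta=0.5$ mm and $k=10$, the obstacle is strictly convex and within $0.5$ mm of a disc. One impact there yields a pivot $50$ mm from the centre, with zero first-order flow and event residuals.

**A corner.** For a step that hits both sides of a straight wedge, rotation about the vertex lies in $\mathcal D$ (Appendix B.3). Neither wall admits this generator, and $\mathcal D_{\rm evt}=0$. By Theorem 2, such cancellation occurs only on a null set of states if either wall has nonzero curvature.

## 5 DISCUSSION AND CONCLUSION

Whether pointwise symmetry forces true symmetry depends on dimension. Among the bounded planar tables of Corollary 1, polygons are the only exceptions. In space, every table has a nonzero flow kernel at every regular state, and event residuals remove the false generator for ovaloids. In any dimension, the rank at a single impact cannot justify reusing a projector elsewhere.

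These results concern exact derivatives and isolated elastic impacts of a particle. They do not cover finite probe thresholds or sustained compliant contact. They are consistent with the orbital experiments of Anonymous (2027), whose obstacle is circular. For merely smooth planar tables and $m\ge3$, we have not proved an almost-everywhere analogue of Theorem 2.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

All proofs appear in Appendices A and B. No claim relies on simulation.

## A DETAILED METHOD

For $m\ge1$, the time, location and outgoing velocity $(t_1,x_1,v_1)$ of the first impact are local coordinates on $\mathcal Z_m$. For $m\ge2$, transversality also makes $(t_1,|v|,x_1,x_2)$ local coordinates. Locally, $I$ is independent of $t_1$ and proportional to $|v|$.

### A.1 Proof of Proposition 1

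Write $\Phi(p,v)=(p^+,v^+)$. The path has length $|v|\Delta t$. Impacts contribute nothing to the first variation of length, because velocity jumps are normal to the boundary. Hence

$$
\langle v^+,dp^+\rangle-\langle v,dp\rangle=\Delta t\,|v|\,d|v|.
$$

The right side is exact, so $\Phi$ preserves $\omega=\sum_i dp_i\wedge dv_i$.

The momentum $J_u=\langle Wp+b,v\rangle$ satisfies $\omega(\xi_u,\cdot)=dJ_u$. It is constant in free flight and jumps by $\lambda_jf_u(x_j)$ at impact $j$. Thus $I_u:=I(\cdot)(u)=J_u\circ\Phi-J_u$. For every tangent vector $\zeta$ at $z$,

$$
\omega\big(E(z)u,D\Phi\,\zeta\big)=dJ_u(\zeta)-d(J_u\circ\Phi)(\zeta)=-dI_u(\zeta).
$$

Since $D\Phi$ is invertible, $E(z)u=0$ exactly when $dI_u(z)=0$. Independence of $t_1$ gives $\operatorname{rank}dI\le2n-1$, and $I=0$ when $m=0$. Finally, $\binom{n+1}2-(2n-1)=\binom{n-1}2$. ∎

### A.2 Proof of Proposition 2

Place $x$ at the origin, with $N(x)$ the last basis vector. The boundary is the graph of

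$$
\phi(y)=\tfrac12\langle Ky,y\rangle+\tfrac16C(y,y,y)+O(|y|^4),\qquad y\in\mathbb R^{n-1}.
$$

Here $K=\operatorname{diag}(\kappa_i)$ represents the second fundamental form $\mathrm{II}$, and the symmetric tensor $C$ equals $\nabla\mathrm{II}$ at $x$. Write the vector field of $u$ as

$$
(y,y_n)\mapsto(W_0y+b'-ay_n,\ \langle a,y\rangle+b_n),\qquad W_0^\top=-W_0.
$$

Pairing it with $(-\nabla\phi,1)$ gives

$$
\sqrt{1+|\nabla\phi|^2}\,f_u=b_n+\langle a-Kb',y\rangle-\langle Ky,W_0y\rangle-\tfrac12C(b',y,y)+O(|y|^3). \tag{5}
$$

Therefore $\mathcal K(x)=\{b_n=0,\ a=Kb'\}$, which has codimension $n$ and dimension $\binom n2$. If all $\kappa_i$ equal $\kappa\ne0$, these are exactly the fields vanishing at the centre of curvature $(0,1/\kappa)$. For $n=2$ and $\kappa=0$, they are the tangential translations.

On $\mathcal Z_1$, $I=\lambda_1w(x_1)$, where $\lambda_1>0$ and $x_1$ vary independently. The image of $dI$ is

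$$
\mathcal T(x_1):=\mathbb Rw(x_1)+\operatorname{im}dw(x_1),
$$

whose annihilator is $\mathcal K(x_1)$. This proves the first part of Eq. (3).

For tangent $e$, we have $df_u(e)=\langle We,N\rangle+\langle Wx+b,dN(e)\rangle$. Since $dN$ is symmetric, $u\in\mathcal K(x)$ means that

$$
Wx+b\ \text{ is tangent at }x,\qquad dN(Wx+b)=WN. \tag{6}
$$

Zero location and normal residuals imply Eq. (6) at every $x_j$.

Conversely, suppose Eq. (6) holds at every $x_j$, and move the whole trajectory by $\exp(\tau u)$. The moved path satisfies the flight equations exactly, and the boundary and reflection equations up to $O(\tau^2)$. Its derivative at $\tau=0$ therefore solves the linearized equations with initial variation $\xi_u(z)$. By transversality that solution is unique. Hence all flow and event residuals vanish. ∎

### A.3 Nearly grazing steps

Call a boundary point *nondegenerate* if, for some $h\in\mathbb R^{n-1}$, the map

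$$
k\longmapsto D^2w(h,k)\bmod\mathcal T(x)
$$

is injective. Derivatives are taken at $y=0$ in the graph chart.

**Lemma 1 (Maximal impulse rank).** *If some nondegenerate point has $K\succ0$, then for every $m\ge2$ there is a state in $\mathcal Z_m$ with $\operatorname{rank}dI=2n-1$.*

*Proof.* Near this point, write an outgoing unit velocity as $\nu=e\cos\epsilon+N\sin\epsilon$. The unit tangent $e$ is expressed in a local orthonormal frame. Below, $O(\epsilon^r)$ denotes $\epsilon^r$ times a smooth function.

Let $\varrho$ be the signed distance to the boundary, positive in $\Omega$. For $x$ on the boundary, $\varrho(x+t\nu)/t$ is smooth and equals

$$
\sin\epsilon-\tfrac t2\cos^2\!\epsilon\ \mathrm{II}(e,e)+O(t^2).
$$

The implicit function theorem gives a smooth chord length $t=2\epsilon/\mathrm{II}(e,e)+O(\epsilon^2)$. The next normal is $N'=N-tKe+O(t^2)$, and $\sin\epsilon'=-\langle\nu,N'\rangle$. The impact-to-impact map thus extends smoothly through $\epsilon=0$, with

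$$
y'=y+\epsilon h+O(\epsilon^2),\quad e'=e+O(\epsilon),\quad\epsilon'=\epsilon+O(\epsilon^2),
$$

where $h$ is $2e/\mathrm{II}(e,e)$ written in the chart.

Take $m$ consecutive impacts $y_1,\dots,y_m$. Their impulses are $\lambda_j=2|v|\sin\epsilon_j$. Put

$$
\Lambda=\sum_j\lambda_j,\qquad a_j=\lambda_j/\Lambda=\tfrac1m+O(\epsilon),\qquad\bar y=\sum_ja_jy_j.
$$

Then $y_j-\bar y=(j-\frac{m+1}2)\epsilon h+O(\epsilon^2)$. For small $\epsilon>0$, we may use $(\Lambda,\bar y,e,\epsilon)$ as coordinates in place of $(x_1,v_1)$. A suitable speed makes this path one step in $\mathcal Z_m$.

Expand $w$ about $\bar y$. The linear terms cancel exactly, which leaves

$$
I=\Lambda\big[w(\bar y)+\epsilon^2R(\bar y,e,\epsilon)\big],\qquad R(\bar y,e,0)=\frac{m^2-1}{24}D^2w(h,h), \tag{7}
$$

with $R$ smooth. At $\bar y=0$, consider the $2n-1$ rescaled columns

$$
\partial_\Lambda I,\qquad\Lambda^{-1}\partial_{\bar y}I,\qquad(\Lambda\epsilon)^{-1}\partial_\epsilon I,\qquad(\Lambda\epsilon^2)^{-1}\partial_eI.
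$$

As $\epsilon\to0$, they converge to

$$
w,\qquad\partial_yw,\qquad\tfrac{m^2-1}{12}D^2w(h,h),\qquad\tfrac{m^2-1}{12}D^2w(h,\partial_eh).
$$

The first $n$ limits form a basis of $\mathcal T$. Since $h$ is a positive multiple of $e$, the vectors $h,\partial_eh$ form a basis of $\mathbb R^{n-1}$. Choose $e$ in a direction that witnesses nondegeneracy. All $2n-1$ limits are then independent, and so are the columns for small $\epsilon>0$. ∎

### A.4 Degenerate boundaries

**Lemma 2 (Existence of a nondegenerate point).** *A bounded domain with connected smooth boundary is a ball or has a nondegenerate boundary point with $K\succ0$.*

*Proof.* The set $\mathcal O=\{K\succ0\}$ is open. It is nonempty because it contains any boundary point farthest from the origin. Suppose all its points are degenerate.

We have $D^2w(h,k)\in\mathcal T$ exactly when $D^2f_u(h,k)=0$ for all $u\in\mathcal K$. In Eq. (5), $W_0$ and $b'$ are free. The condition therefore reads

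$$
(\kappa_i-\kappa_j)(h_ik_j+h_jk_i)=0\ \text{ for all }i,j,\qquad C(h,k,\cdot)=0. \tag{8}
$$

By assumption, every $h$ admits a solution $k\neq0$. For $n=2$, this says $C=0$, so curvature is locally constant on $\mathcal O$.

For $n\ge3$, consider a non-umbilic point of $\mathcal O$ and take $h$ with all coordinates nonzero. Eq. (8) gives $k_i/h_i=-k_j/h_j$ whenever $\kappa_i\ne\kappa_j$. Three distinct curvatures would force $k=0$, so $K$ has exactly two eigenspaces.

Split $h=h'+h''$ accordingly. Then $k$ is proportional to $h'-h''$, and

$$
C(h',h',\cdot)=C(h'',h'',\cdot).
$$

By continuity this holds for all $h'$ and $h''$, so both sides vanish. Among any three eigenvectors, two lie in the same eigenspace. Polarization then gives $C=0$.

Hence $\nabla\mathrm{II}=0$ on the open non-umbilic part of $\mathcal O$. The Ricci identity and the Gauss equation give $\kappa_i\kappa_j(\kappa_i-\kappa_j)=0$ there, which is impossible for distinct positive curvatures. So $\mathcal O$ is totally umbilic, and its curvature is locally constant by the Codazzi equation.

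In either case, a component of $\mathcal O$ lies on a sphere and has constant positive principal curvatures. It is therefore closed as well as open in $\partial\Omega$. Connectedness makes $\partial\Omega$ a sphere. ∎

## B PROOFS AND ADDITIONAL THEORETICAL DETAILS

### B.1 Proof of Theorem 1

If $\Omega$ is not a ball, Lemmas 1 and 2 give a state with $\operatorname{rank}dI=2n-1$. This rank is maximal, so it persists nearby. Proposition 1 proves part 1.

For an ovaloid, the total impulse of $m$ consecutive impacts is analytic on the connected manifold $\{(x_1,v_1):\langle v_1,N(x_1)\rangle>0\}$. Its differential attains maximal rank outside a null set. This proves part 2.

For a ball centred at the origin, $I$ vanishes on $\mathfrak{so}(n)$, and its translation component is $v^+-v$. Where $v^+\ne v$, rotating the trajectory and scaling its speed shows that $dI$ has rank $n$. All impacts have the same grazing angle $\epsilon$, and $|v^+-v|=2|v||\sin m\epsilon|$. This vanishes only on a null set, which proves part 3. ∎

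### B.2 Proof of Theorem 2

If $c(x_1)=c(x_2)$ is finite, Proposition 2 gives $\mathcal D(z)\neq0$. If both curvatures vanish, $\Phi(z)$ and $D\Phi(z)$ are unchanged when the mirrors are replaced by their tangent lines. The first paragraph of Appendix B.3 then gives $\mathcal D(z)\ne0$.

For the converse, parametrize two boundary arcs by arclengths $s,t$. Let $\mathcal B$ be the set of two-impact pairs $(s,t)$ with $\mathcal D\ne0$ and $c(x_1)\ne c(x_2)$. Suppose $\mathcal B$ has positive measure.

**The scalar condition.** Orient the unit tangents $T_i$ so that $N_i$ is the left normal, and let $\psi_i$ be their angles. In this subsection, $\kappa_i$ is the signed curvature at $x_i$. Let the chord from $x_1$ to $x_2$ have length $\ell$ and angle $\theta$. Set

$$
\alpha=\theta-\psi_1\in(0,\pi),\qquad\beta=\psi_2-\theta\in(0,\pi),\qquad\sigma=\alpha+\beta,\qquad\chi=\psi_1+\psi_2-\theta.
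$$

Then

$$
d\ell=-\cos\alpha\,ds+\cos\beta\,dt,\qquad\ell\,d\theta=\sin\alpha\,ds+\sin\beta\,dt. \tag{9}
$$

In translation–rotation coordinates, $w=(N,\langle x,T\rangle)$. Hence

$$
\frac I{2|v|}=(-\sin\sigma\sin\chi,\ \sin\sigma\cos\chi,\ g),\qquad g=\sin\alpha\,\langle x_1,T_1\rangle+\sin\beta\,\langle x_2,T_2\rangle.
$$

On $\mathcal B$ at least one curvature is nonzero, so $d\sigma=\kappa_2dt-\kappa_1ds\ne0$. Also $\partial_t\alpha\ne0$ and $\partial_s\beta\neq0$. After discarding a null set, we may assume $\sin\sigma\cos\alpha\cos\beta\ne0$.

At a given pair, place the origin at the intersection of the two normal lines. Then $g=0$ and $x_i=-r_iN_i$, where

$$
r_1=\ell\cos\beta/\sin\sigma,\qquad r_2=\ell\cos\alpha/\sin\sigma.
$$

By Proposition 1, $\mathcal D\ne0$ exactly when $d\chi\wedge dg=0$. At this pair,

$$
\begin{aligned}
d\chi&=(\kappa_1-\ell^{-1}\sin\alpha)\,ds+(\kappa_2-\ell^{-1}\sin\beta)\,dt,\\
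dg&=(1-\kappa_1r_1)\sin\alpha\,ds+(1-\kappa_2r_2)\sin\beta\,dt.
\end{aligned}
$$

Multiplying their determinant by $\sin\sigma$ gives

$$
\kappa_1\sin^2\!\beta\cos\alpha-\kappa_2\sin^2\!\alpha\cos\beta+\kappa_1\kappa_2\,\ell\sin(\alpha-\beta)=0\quad\text{on }\mathcal B. \tag{10}
$$

In particular, both curvatures are nonzero there.

**A closed first-order system.** Restrict to a small open set that meets $\mathcal B$ in positive measure and on which $\kappa_1\kappa_2\sin\sigma\cos\alpha\cos\beta\ne0$. Use $\psi_1,\psi_2$ as coordinates, with derivatives $\partial_1,\partial_2$. Define

$$
A=\cot\alpha,\quad B=\cot\beta,\quad\delta=A-B,\quad S=A+B,\quad\Pi=AB,
$$

$$
\theta_1=\partial_1\theta=\frac{\sin\alpha}{\kappa_1\ell},\qquad\theta_2=\partial_2\theta=\frac{\sin\beta}{\kappa_2\ell},\qquad\mu=\frac{1-\theta_1}A.
$$

Eq. (9) gives the identity

$$
\partial_2\theta_1=\partial_1\theta_2=\theta_1\theta_2\delta. \tag{11}
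$$

Eq. (10) becomes $(1-\theta_1)B=(1-\theta_2)A$. Thus, on $\mathcal B$,

$$
\begin{aligned}
\theta_1&=1-\mu A,&\partial_1A&=\mu A(1+A^2),&\partial_2A&=-\theta_2(1+A^2),\\
\theta_2&=1-\mu B,&\partial_1B&=\theta_1(1+B^2),&\partial_2B&=-\mu B(1+B^2).
\end{aligned} \tag{12}
$$

Smooth functions that agree on a measurable set have equal differentials almost everywhere on it, because a regular level curve is null. We may therefore differentiate identities on $\mathcal B$, discarding a null set each time. Eqs. (11) and (12) give

$$
\partial_2\mu=\theta_2X,\qquad\partial_1\mu=-\theta_1Y, \tag{13}
$$

where

$$
X=\mu U-\frac\delta A,\quad Y=\mu V+\frac\delta B,\quad U=\frac1A+2A-B,\quad V=\frac1B+2B-A.
$$

**Compatibility.** Put

$$
H_A=(1+A^2)\Big[\mu\Big(2A-\frac1A\Big)-\frac BA\Big],\qquad H_B=(1+B^2)\Big[\mu\Big(2B-\frac1B\Big)-\frac AB\Big].
$$

The chain rule yields

$$
\partial_1X=\mu H_A+\frac{(1+B^2)\theta_1^2}A-\theta_1YU,\qquad\partial_2Y=-\mu H_B-\frac{(1+A^2)\theta_2^2}B+\theta_2XV.
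$$

Equality of the mixed derivatives of $\mu$ now reads

$$
0=\partial_1(\theta_2X)+\partial_2(\theta_1Y)=\theta_1\theta_2G_1+\mu G_2,
$$

with

$$
\begin{aligned}
G_1&=\delta(X+Y)+XV-YU+\frac{(1+B^2)\theta_1}A-\frac{(1+A^2)\theta_2}B\\
&=\frac\delta\Pi\big[\mu S(1+2\Pi)+3\Pi-2S^2-3\big],\\[4pt]
G_2&=\theta_2H_A-\theta_1H_B\\
&=\frac\delta\Pi\big[S+\mu(2S^2\Pi-3\Pi^2+2\Pi+1-S^2)-\mu^2S(2\Pi^2+1)\big].
\end{aligned}
$$

Since $\theta_1\theta_2=1-\mu S+\mu^2\Pi$, this condition factors as

$$
\frac\delta\Pi\,(1-\mu S)\,Q=0,\qquad Q=(1-\Pi)(\mu^2-3)+2S(1+\Pi)\mu-2S^2. \tag{14}
$$

**Excluding the three factors.** If $\mu S=1$, then $\theta_1=B/S$ and $\theta_2=A/S$. These equations say $1/\kappa_i=r_i$. Both centres of curvature would then be the intersection of the normals, contrary to the definition of $\mathcal B$. Hence $1-\mu S\ne0$.

On $\mathcal B$, the Jacobian of $(\psi_1,\psi_2)\mapsto(\alpha,\beta)$ is $\theta_1+\theta_2-1=1-\mu S\neq0$. Null sets of the $(A,B)$-plane therefore pull back to null subsets of $\mathcal B$. In particular, $\delta\ne0$ almost everywhere on $\mathcal B$.

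It follows that $Q=\partial_1Q=0$ almost everywhere on $\mathcal B$. By Eqs. (12) and (13), $\partial_1Q$ is given there by a polynomial $Q_1$ in $\mu$ with coefficients in $\mathbb R[A,B,B^{-1}]$. The resultant of $Q$ and $Q_1$ in $\mu$ is a rational function of $(A,B)$. It vanishes on a set of positive measure, so it vanishes identically.

Now evaluate these polynomials at $(A,B)=(1,-1)$. There $Q=2(\mu^2-3)$, which still has degree two. At its roots, $\partial Q/\partial S=\partial Q/\partial\Pi=0$ and $\partial Q/\partial\mu=4\mu$. Also $-\theta_1Y=2(1-\mu)(1+2\mu)$. Thus

$$
Q_1=8\mu(1-\mu)(1+2\mu)\ne0\qquad\text{at }\mu=\pm\sqrt3.
$$

The resultant is nonzero at $(1,-1)$, a contradiction. Hence $\mathcal B$ is null. ∎

### B.3 Proof of Corollary 1

**(c) implies (a).** Discs and concentric annuli have a true rotational symmetry. For straight walls, unfolding gives $\Phi=\Gamma\circ\Phi_0$ near each regular state. Here $\Phi_0$ is free flight and $\Gamma$ is a fixed product of reflections. Every planar isometry commutes with a one-parameter group of rigid motions. A rotation commutes with rotations about its centre, and any other isometry commutes with the translations in some direction. Free flight commutes with all rigid motions, so the corresponding generator lies in $\mathcal D(z)$.

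**(a) implies (b).** This is immediate.

**(b) implies (c).** Call two smooth boundary points *visible* if the open segment between them lies in $\Omega$ and is transversal at both ends. Visible pairs form an open set, and each occurs in $\mathcal Z_2$. The map $c$ is continuous into $\mathbb R^2\cup\{\infty\}$ at smooth points. By Theorem 2, it therefore agrees on every visible pair.

Fix a boundary point $x$, possibly a corner. Directions near the interior bisector have positive inner product with both one-sided normals. By Sard's theorem, some ray in such a direction first meets the boundary transversally at a smooth point $x'$. Every smooth boundary point near $x$ is visible from $x'$. Thus $c$ is locally constant, including across corners, and is constant on each Jordan curve.

Take a line that crosses a given boundary curve, avoids corners and is everywhere transversal to the boundary. Consecutive crossings either form a visible pair or bound a segment in one component of the complement of $\Omega$. In the second case they lie on the same Jordan curve. So $c$ agrees at all crossings, and the first lies on the outer curve.

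Hence $c$ is constant on the smooth part of $\partial\Omega$. If its value is $\infty$, all arcs are straight. Otherwise all boundary curves are circles with a common centre, and connectedness leaves a disc or an annulus. ∎

### B.4 Proof of Theorem 3

Proposition 2 gives $\mathfrak{sym}(\Omega)\subseteq\mathcal D_{\rm evt}(z)\subseteq\mathcal K(x_1)\cap\mathcal K(x_2)$. Let

$$
d_0=\min_{x,x'\in\partial\Omega}\dim\big(\mathcal K(x)\cap\mathcal K(x')\big).
$$

By analyticity, almost every pair attains this minimum. It suffices to prove $d_0\le\dim\mathfrak{sym}(\Omega)$.

For a ball, $\mathcal K(x)=\mathfrak{sym}(\Omega)$ at every point. Otherwise, Theorem 1 gives $d_0\le1$, since $\mathcal K(x_1)\cap\mathcal K(x_2)\subseteq\mathcal D(z)$ on $\mathcal Z_2$. We may therefore assume that $\Omega$ is not a ball and $d_0=1$, and we must find a nonzero symmetry.

The boundary has an umbilic $x_0$, because a sphere carries no continuous line field. Put the origin at its centre of curvature. By Appendix A.2, $\mathcal K(x_0)$ consists of the rotations $x\mapsto a\times x$. For these,

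$$
f_u=\langle a,M\rangle,\qquad M=x\times N(x).
$$

The Gauss map is an analytic diffeomorphism, so we regard $M$ as an analytic function of $N\in S^2$. It is not identically zero, since $\Omega$ is not a ball.

Because $d_0=1$, at every point some $a\ne0$ annihilates both $M$ and the image of $dM$. Thus $M/|M|$ has rank at most one wherever $M\ne0$. It is not constant on any open set, since $M\perp N$. On some open set we can therefore write

$$
M/|M|=\gamma(r(N)),
$$

where $r$ is a submersion onto an interval and $\gamma$ is a regular embedded arc in an open hemisphere.

A level curve $r=r_0$ lies in the great circle $\gamma(r_0)^\perp$. By analyticity, $M\times\gamma(r_0)=0$ on that entire circle. Consequently, $M(N)=0$ whenever the great circle $N^\perp$ contains two distinct points of $\gamma$.

Suppose $\gamma$ has nonzero geodesic curvature somewhere. Then some great circle crosses it transversally twice, and so do all nearby great circles. This makes $M$ vanish on an open set, and hence everywhere, a contradiction.

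So $\gamma$ lies in a plane $a^\perp$ for a fixed $a\ne0$. By analyticity, $\langle a,M\rangle=0$ on the whole boundary. The field $x\mapsto a\times x$ is everywhere tangent to $\partial\Omega$ and is the required symmetry. ∎
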